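# A Sharp Threshold and Universal Dynamics for a Viscosity Ishikawa Scheme without Common Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Alghamdi, Shahzad, and Zegeye, with constant coefficients and one pseudocontraction, when the fixed point problem and the variational inequalities need not have a common solution. In dimension at least two, we find the exact condition on the coefficients under which it converges for all $L$-Lipschitz $k$-strict pseudocontractions, $L>1$, on bounded closed convex sets. For general Lipschitz pseudocontractions the condition never holds. Whenever it fails, a power of the unanchored step can reproduce the small-time maps of any Lipschitz flow with bounded support, in even or infinite dimension. For general Lipschitz pseudocontractions and nonincreasing anchoring weights, a copy of any compact connected Euclidean set can be the cluster set from every starting point, even when the two solution sets are arbitrarily close.

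## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $F(T)$ is the fixed point set of $T$. For $A:C\to H$, we write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. We call $A$ *$\gamma$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\gamma\|Ax-Ay\|^2$ on $C$.

For $k\in[0,1]$ and $L\ge1$, let $\mathcal T(k,L)$ be the class of mappings satisfying

$$\begin{aligned}\|Tx-Ty\|&\le L\|x-y\|,\\ \|Tx-Ty\|^2&\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2 .\end{aligned}\tag{1}$$

The case $k=0$ gives the nonexpansive mappings, $0<k<1$ the *$k$-strict pseudocontractions*, and $k=1$ all $L$-Lipschitz *pseudocontractions*.

Takahashi and Toyoda [1] and Iiduka and Takahashi [2] approximated points of $F(T)\cap\mathrm{VI}(C,A)$ for nonexpansive $T$. Zegeye and Shahzad [3] treated pseudocontractions by adding the predictor step of Ishikawa [4]. Alghamdi, Shahzad, and Zegeye [5] then passed to finite families. For $\gamma_j$-inverse strongly monotone mappings $A_j$, they form

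$$G=e_0I+\sum_{j=1}^Ne_jP_C(I-\gamma A_j),\qquad 0<\gamma<2\min_j\gamma_j,\tag{2}$$

where we take $e_0\ge0$, $e_1,\dots,e_N>0$, and $\sum e_j=1$. With one pseudocontraction $T:C\to C$ and constant coefficients, their scheme is

$$\begin{aligned}y_n&=(1-\lambda)x_n+\lambda Tx_n,\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)(ax_n+bTy_n+cGx_n).\end{aligned}\tag{3}$$

Here $f:C\to C$ is a contraction, and we always assume

$$a,b,c>0,\quad a+b+c=1,\quad \lambda,\alpha_n\in(0,1),\quad \alpha_n\to0,\quad \sum\alpha_n=\infty.\tag{4}$$

The convergence theorem of [5] requires a common solution of all the problems, together with

$$b+c\le\lambda<\frac1{1+\sqrt{1+L^2}}.\tag{5}$$

In (3), the mapping $G$ enters the corrector but not the predictor. This is harmless at a common solution, where both residuals vanish. On a bounded set, however, each problem is solvable whether or not they share a solution. Projection methods are known to settle down even in such inconsistent situations [6, 7]. We therefore ask:

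*Does (3) still converge when there is no common solution? If not, how complicated can its behavior be?*

Write the unanchored step as

$$Sx=ax+bT\big((1-\lambda)x+\lambda Tx\big)+cGx,\tag{6}$$

and put $\theta=1-k$ and $\beta=b/(a+b)$. The answer is governed by the condition

$$\beta\le\theta\quad\text{and}\quad(\theta-\beta)(\theta-\beta\lambda)\ge\lambda(1-\beta)^2 .\tag{7}$$

For $L>1$ and $\dim H\ge2$, condition (7) is necessary and sufficient for convergence for all data in $\mathcal T(k,L)$ on bounded sets (Theorem 8). It always fails for $k=1$, however small the steps are.

When (7) fails and the dimension is even or infinite, $S$ can be, up to a rotation, the Mann step of an *arbitrary* bounded Lipschitz mapping on a ball that absorbs every run (Theorem 6). For $k=1$, one extra coordinate makes this happen on a ball of fixed size while the solution sets are arbitrarily close (Theorem 9).

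The sufficiency of (7) is essentially the composition rule for conically averaged mappings [8, 9]. The converse and the realization theorems are new to our knowledge. The closest negative result we know is that of Gorbunov, Loizou, and Gidel [10], who showed that the extragradient step can increase the distance between two points. Our use of complex scalars as test operators follows Ryu, Hannah, and Yin [11].

There are related phenomena for other methods. Hadiji, Sachs, and Guzmán [12] found chaos for badly tuned gradient descent on periodic problems. Bauschke and Noll [13] obtained a continuum of cluster points for nonconvex alternating projections. The idea of embedding arbitrary dynamics in a restricted class is familiar from Smale [14].

## 2. Preliminaries

A mapping is *averaged* if it equals $(1-\kappa)I+\kappa R$ with $R$ nonexpansive and $0<\kappa<1$. Compositions and convex combinations of averaged mappings are averaged [15]. In particular, $G$ is averaged.

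**Lemma 1** (see [16, 17]). *Let $R:C\to C$ be nonexpansive with $F(R)\ne\emptyset$, let $0<\kappa<1$, and let $f$ and $\alpha_n$ be as above. Then every sequence*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\kappa)x_n+\kappa Rx_n\big)$$
*in $C$ converges strongly to the unique point $x^*=P_{F(R)}f(x^*)$.*

**Lemma 2** (see [18]). *Let $d_n\ge0$ and $d_{n+1}\le(1-\tau_n)d_n+o(\tau_n)$, where $\tau_n\in(0,1)$, $\tau_n\to0$, and $\sum\tau_n=\infty$. Then $d_n\to0$.*

**Lemma 3** (see [19], applied to $I-T$). *If $C$ is bounded, every Lipschitz pseudocontraction $T:C\to C$ has a fixed point.*

Let $B$ denote the closed unit ball. For $v\in H$, put

$$\Omega(v)=\{w:\ \|w\|\le L\|v\|,\ \ 2\langle v-w,v\rangle\ge\theta\|v-w\|^2\}.$$

Then (1) says that $Tx-Ty\in\Omega(x-y)$. The set $\Omega(v)$ is convex and contains $\|v\|B$, and $\Omega(\tau v)=\tau\Omega(v)$ for $\tau>0$. By subdividing segments, we see that *a mapping on $H$ belongs to $\mathcal T(k,L)$ as soon as it does so near every point.*

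We say that $\Theta:H\to H$ has *margin* $\mu$ if $\Theta x-\Theta y+e\in\Omega(x-y)$ whenever $\|e\|\le\mu\|x-y\|$.

**Lemma 4.** *Let $\Theta$ have margin $\mu\in(0,1]$, and suppose that $\|\Theta x\|\le3\max\{\varrho,\|x\|\}$ for all $x$, where $\varrho>0$. Put $\Lambda=e^{3/\mu}$ and*
$$\chi_\varrho(x)=\max\Big\{0,\ 1-\frac\mu3\log\frac{\max\{\varrho,\|x\|\}}{\varrho}\Big\}.$$
*Then $\chi_\varrho\Theta$ belongs to $\mathcal T(k,L)$, equals $\Theta$ on $\varrho B$, vanishes for $\|x\|\ge\Lambda\varrho$, and is bounded by $3\Lambda\varrho$.*

*Proof.* Only the first assertion needs proof. Write $\chi=\chi_\varrho$ and let $\|y\|\le\|x\|$. Then
$$|\chi(x)-\chi(y)|\le\frac{\mu\|x-y\|}{3\max\{\varrho,\|y\|\}},$$
so $e=(\chi(x)-\chi(y))\Theta y$ satisfies $\|e\|\le\mu\|x-y\|$. Hence
$$\chi(x)\Theta x-\chi(y)\Theta y=\chi(x)(\Theta x-\Theta y+e)+(1-\chi(x))e$$
is a convex combination of two points of $\Omega(x-y)$. ∎

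If $\dim H$ is even or infinite, we fix an orthogonal operator $i$ with $i^2=-I$. Complex numbers $z$ then act on $H$, with $\|zx\|=|z|\|x\|$ and $\langle zx,x\rangle=\operatorname{Re}z\,\|x\|^2$. Multiplication by $z$ has positive margin if

$$|z|<L,\qquad 2\operatorname{Re}(1-z)>\theta|1-z|^2.\tag{8}$$

We also use the quadratic form

$$Q(\xi,\eta)=\lambda\theta\|\xi\|^2+2\lambda\langle\xi,\eta\rangle+\theta\|\eta\|^2-\beta\|\lambda\xi+\eta\|^2.\tag{9}$$

Its matrix has diagonal entries $\lambda(\theta-\beta\lambda)$ and $\theta-\beta$, and off-diagonal entry $\lambda(1-\beta)$. Thus (7) is equivalent to $Q\ge0$, for real or for vector arguments.

**Lemma 5.** *Let $L>1$, and suppose that (7) fails. Then there are $s,t\in\mathbb C$ satisfying (8) and arbitrarily close to $1$, a number $g$ with $|g|<1$ or $g=1$, and a root of unity $\zeta$, such that*
$$a+cg+bsq=\zeta,\qquad\text{where } q=1-\lambda+\lambda t.\tag{10}$$
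*If $k=1$, one can take $g=\zeta=1$.*

*Proof.* Let $\omega>0$ be small. If $k=1$, take $t=1-i\omega-\lambda\omega^2/2$ and $s=1/q$. Then $\operatorname{Re}t<1$, and
$$|q|^2-\operatorname{Re}q=\lambda^2|1-t|^2-\lambda\operatorname{Re}(1-t)>0,$$
which says that $\operatorname{Re}s<1$. So (8) holds, and (10) holds with $g=\zeta=1$.

In general, choose real $\xi,\eta$ and $\sigma>0$ with $Q(\xi,\eta)+2\sigma(1+\lambda)<0$. Put
$$p_1=i\omega\xi+\omega^2\Big(\frac{\theta\xi^2}2+\sigma\Big),\qquad p_2=i\omega\eta+\omega^2\Big(\frac{\theta\eta^2}2+\lambda\xi\eta+\sigma\Big).$$
Let $t=1-p_1$, so that $q=1-\lambda p_1$, and let $s=1-p_2/q$. Both
$$2\operatorname{Re}p_1-\theta|p_1|^2\quad\text{and}\quad 2\operatorname{Re}(p_2\bar q)-\theta|p_2|^2$$
equal $2\sigma\omega^2+O(\omega^4)$. This gives (8) for $t$ and $s$.

Next, $a+bsq=(1-c)\big(1-\beta(\lambda p_1+p_2)\big)$, and
$$|1-\beta(\lambda p_1+p_2)|^2=1-\beta\omega^2\big(Q(\xi,\eta)+2\sigma(1+\lambda)\big)+O(\omega^4).$$
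Thus $1-c<|a+bsq|<1$ for small $\omega$. Some root of unity $\zeta$ therefore satisfies $|\zeta-a-bsq|<c$, and (10) defines $g$ with $|g|<1$. ∎

## 3. Main Results

Call $(\Phi,h)$ an *$\varepsilon$-pair* on $H$ if $\Phi:H\to H$ is $\ell$-Lipschitz, $\sigma:=\sup\|\Phi\|<1$, and $0<h(1+\ell)\le\varepsilon<1$. Every Lipschitz $\Phi$ with $\sigma<1$ forms such a pair with all small $h$. The rescaled Mann step of $\Phi$ is

$$\Psi_rx=(1-h)x+hr\,\Phi(x/r).$$

The mapping $\Psi_r-I$ is $\varepsilon$-Lipschitz, and

$$\|\Psi_rx-x\|\le\varepsilon(r+\|x\|),\qquad\|\Psi_rx\|\le(1-h)\|x\|+h\sigma r.\tag{11}$$

All our examples use a single variational inequality, with $G=P_C(I-A)$ and $A$ affine.

**Theorem 6.** *Let $H\ne\{0\}$ have even or infinite dimension, let $L>1$, and suppose that (7) fails. There are $r,\varepsilon\in(0,1)$ and a root of unity $\zeta$, equal to $1$ if $k=1$, with the following property. For every $\varepsilon$-pair, there are $T:B\to B$ in $\mathcal T(k,L)$ and $G$ of the form (2), with $C=B$, such that*

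(i) *$F(T)$ and $\mathrm{VI}(B,A)$ are different singletons;*

(ii) *$S=\zeta\Psi_r$ on $rB$;*

(iii) *for every $x_0$ and $f$, the sequence (3) lies in $rB$ from some index on.*

*Proof.* The idea is to prescribe $T$ independently near the current point and near the predictor.

Take $s,t,g,\zeta$ from Lemma 5, with $|s|,|t|\le2$ and $\operatorname{Re}t\ge0$. Then $1-\lambda\le|q|\le2$. Multiplication by $s$ and by $t$ has margin $2\mu$ for some $\mu\in(0,1/2]$. Put $\varepsilon=\mu b|q|$ and $\Lambda=e^{3/\mu}$, and let
$$r_1=|q|r,\qquad r_2=\Lambda r_1,\qquad r_3=\frac{r_2}{1-\lambda},\qquad r_4=\Lambda r_3.$$
Fix $p\ne0$ with $\max\{1,b/c\}\|p\|\le1/2$. Choose $r$ so small that $30r_4\le\min\{\lambda,1-\lambda\}\|p\|$.

Define
$$\Theta x=sx+b^{-1}\zeta\,(\Psi_r-I)(x/q).$$
The second term is $\mu$-Lipschitz, so $\Theta$ has margin $\mu$. By (11), $\|\Theta x\|\le3\max\{r_1,\|x\|\}$. By (10),
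$$(a+cg)x+b\,\Theta(qx)=\zeta\Psi_rx.\tag{12}$$
Now set
$$Tx=p+\chi_{r_3}(x)\,tx+(\chi_{r_1}\Theta)(x-\lambda p),\qquad Ax=(1-g)x+\frac bc\,p .$$

The two nonconstant terms of $T$ are supported in the disjoint closed balls $r_4B$ and $\lambda p+r_2B$. By Lemma 4 and locality, $T\in\mathcal T(k,L)$ and $\|Tx-p\|\le3r_4$ for all $x$. Hence $T(B)\subset B$. Every fixed point lies within $3r_4$ of $p$, and so outside both balls. Thus $F(T)=\{p\}$.

If $|g|<1$, then $A$ is inverse strongly monotone with constant $\operatorname{Re}(1-g)/|1-g|^2>1/2$. If $g=1$, it is constant. So $\gamma=1$ is allowed in (2), and
$$Gx=P_B\big(gx-(b/c)p\big).$$
The variational inequality has exactly one solution: in the first case $G$ is a contraction, and in the second we are minimizing a nonzero linear function over $B$. Since $Gp=(g-b/c)p\ne p$, assertion (i) follows.

Let $\|x\|\le6r_4$. The last term of $Tx$ vanishes, so the predictor is $y=\lambda p+mx$, where
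$$m=1-\lambda+\lambda\chi_{r_3}(x)t,\qquad 1-\lambda\le|m|\le2.$$
In particular, $\|y\|>r_4$. Also $Gx=gx-(b/c)p$. Therefore
$$Sx=(a+cg)x+b\,(\chi_{r_1}\Theta)(mx).$$
We now distinguish three regions.

*Case 1: $\|x\|\le r_3$.* Here $m=q$. With $\chi=\chi_{r_1}(qx)$, identity (12) gives
$$Sx=(1-\chi)(a+cg)x+\chi\,\zeta\Psi_rx.$$
Since $r\le r_3$ and $\chi=1$ on $rB$, this proves (ii).

*Case 2: $r_3\le\|x\|\le6r_4$.* Here $\|mx\|\ge r_2$, so $Sx=(a+cg)x$.

*Case 3: $\|x\|\ge6r_4$.* Writing $Sx=ax+b(Ty-p)+c(Gx-G0)$, we get
$$\|Sx\|\le(a+c)\|x\|+3br_4\le(1-b/2)\|x\|.$$

Together with (11), the three cases give $\|Sx\|\le\rho\max\{r,\|x\|\}$ on $B$, where $\rho=\max\{1-b/2,\,1-h(1-\sigma)\}<1$. Hence
$$\|x_{n+1}\|\le\alpha_n+\rho\max\{r,\|x_n\|\},$$
and $\limsup\|x_n\|\le\rho r<r$. This proves (iii). ∎

Choosing $\Phi$ from a flow gives the following corollary.

**Corollary 7.** *In the setting of Theorem 6, let $m$ be the order of $\zeta$. Let $\varphi_\tau$ be the flow of a Lipschitz vector field $X$ on $H$ with bounded support. For all small $\tau>0$, the data can be chosen so that $S^m$, on an invariant ball, is conjugate by a similarity to $\varphi_\tau$ on a ball containing the support of $X$.*

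*Proof.* After a translation and dilation, $X$ is supported in a ball $B'\subset\frac12B$ whose images $\zeta^jB'$, $0\le j<m$, are disjoint. Fix $\kappa>0$ with $\kappa\sup\|X\|<1/2$. Put
$$h=\tau/\kappa,\qquad\Phi=P_{B/2}+h^{-1}(\varphi_\tau-I).$$
Then $\sup\|\Phi\|<1$. By Gronwall's inequality, the Lipschitz constant of $\Phi$ stays bounded as $\tau\to0$. So $(\Phi,h)$ is an $\varepsilon$-pair for small $\tau$.

On $\frac12B$ we have $\Psi_1=\varphi_\tau$. This mapping preserves $B'$ and is the identity on the other balls $\zeta^jB'$. Thus $(\zeta\Psi_1)^m=\varphi_\tau$ on $B'$. ∎

We can now determine exactly when the scheme converges.

**Theorem 8.** *Let $\dim H\ge2$, $L>1$, and $k\in[0,1]$, and fix coefficients and a sequence $\{\alpha_n\}$ satisfying (4). The following are equivalent.*

(i) *Condition (7) holds.*

(ii) *The sequence (3) converges strongly for every bounded $C$, every $T:C\to C$ in $\mathcal T(k,L)$, every $G$ of the form (2), every contraction $f$, and every $x_0\in C$.*

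*In that case the limit is the unique point $x^*=P_{F(S)}f(x^*)$.*

*Proof.* Assume (i). Let $Y=(1-\lambda)I+\lambda T$ and $U=(1-\beta)I+\beta TY$, so that $S=(1-c)U+cG$. For $x,x'\in C$, put
$$v=x-x',\qquad\xi=(I-T)x-(I-T)x',\qquad\eta=(I-T)Yx-(I-T)Yx'.$$
By (1), $2\langle\xi,v\rangle\ge\theta\|\xi\|^2$ and $2\langle\eta,v-\lambda\xi\rangle\ge\theta\|\eta\|^2$. Consequently,
$$\|Ux-Ux'\|^2=\|v-\beta(\lambda\xi+\eta)\|^2\le\|v\|^2-\beta Q(\xi,\eta)\le\|v\|^2.$$
Since $G$ is averaged and $c>0$, we can write $S=(1-\kappa)I+\kappa R$ with $R$ nonexpansive and $\kappa<1$. Increasing $\kappa$ preserves this, so we may assume $\kappa\ge1-a$. Then $R$ is a convex combination of $I$, $TY$, and $G$, and maps $C$ into $C$. Lemmas 3 and 1 give (ii) and identify the limit.

Conversely, suppose that (7) fails. Apply Theorem 6 in a plane of $H$, with
$$\Phi x=P_{B/2}\big((2\pm i)x\big).$$
Take the plus sign if $\operatorname{Im}\zeta\ge0$ and the minus sign otherwise. On $rB$ we have $Sx=\zeta\,\nu(x)x$, where
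$$\nu(x)=1-h+h(2\pm i)m(x),\qquad0<m(x)\le1,$$
and $m(x)=1$ near $0$. The choice of sign ensures that $\zeta\nu(x)\ne1$. So $0$ is the only fixed point of $S$ in $rB$.

Take $f=0$ and $x_0\in rB\setminus\{0\}$. The iterates stay in $rB\setminus\{0\}$, and a limit would have to be $0$. But then
$$\|x_{n+1}\|\ge(1-\alpha_n)(1+h)\|x_n\|>\|x_n\|$$
for all large $n$, a contradiction. ∎

The ball $rB$ in Theorem 6 is small compared with the gap between the solution sets. For $k=1$, we now make it large compared with that gap.

**Theorem 9.** *Let $E\ne\{0\}$ be a Hilbert space of even or infinite dimension, with unit ball $B_E$. Let $H=E\times\mathbb R$ and $C=B_E\times[-1,1]$, and fix $L>1$ and $\delta>0$. There is $\varepsilon>0$ such that, for every $\varepsilon$-pair on $E$, there are an $L$-Lipschitz pseudocontraction $T:C\to C$ and $G$ of the form (2) with*
$$0<\operatorname{dist}\big(F(T),\mathrm{VI}(C,A)\big)\le\delta$$
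*and the following property. Every sequence $x_n=(w_n,z_n)$ generated by (3) satisfies $z_n\to0$ and*
$$Sx_n=(\Psi_{1/4}w_n,\ az_n)\quad\text{for all large }n.$$

*Proof.* Fix $z_*>0$ with $(1+b/c)z_*\le\min\{\delta,1/2\}$, and put $\nu=\lambda z_*/5$. Choose smooth functions $\chi,\psi_1:\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,2\nu]$ and $\chi=1$ on $[3\nu,\infty)$;
- $\psi_1=1$ on $[2\nu,3\nu]$ and $\psi_1=0$ outside $(\nu,4\nu)$.

Let $\psi=\kappa\psi_1$. We choose first $\kappa$ and then $\omega\in(0,1]$ small, so that in particular
$$|\psi'|\le\nu,\qquad|\psi''|\le1,\qquad9\omega^2(\chi')^2\le2\psi.\tag{13}$$
Put $q=1-i\lambda\omega$ and $\varepsilon=b\lambda^2\omega^2/2$. Define
$$D_1w=i\omega w,\qquad D_2w=(1-1/q)w-b^{-1}(\Psi_{1/4}-I)(w/q).$$
The last term has Lipschitz constant at most
$$\frac{\varepsilon}{b|q|}\le\frac{\lambda^2\omega^2}{|q|^2}=\operatorname{Re}(1-1/q).$$
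So $D_1$ and $D_2$ are both monotone. They are $2\omega$-Lipschitz, and on $B_E$ they are bounded by $\omega$ and $2\omega$, respectively.

With $P$ the projection onto $\frac12B_E$, set
$$\begin{aligned}T(w,z)&=\Big(Pw-(1-\chi(z))D_1w-\chi(z)D_2w-\psi(z)w,\ \ z_*+\tfrac12\psi'(z)\|w\|^2\Big),\\ A(w,z)&=(0,\ z+bz_*/c).\end{aligned}$$
On $C$, the difference between $T$ and $(w,z)\mapsto(Pw,z_*)$ has Lipschitz constant and supremum tending to $0$ with $\kappa$ and $\omega$, uniformly in the pair. So we may assume that $T$ is $L$-Lipschitz and $T(C)\subset C$.

To check pseudocontractivity, take a segment in $C$ with direction $(v,e)$. Along it, the function $\langle(I-T)(w,z),(v,e)\rangle$ is Lipschitz. In its derivative, the monotone mappings $I-P$, $D_1$, and $D_2$ contribute nonnegative terms, and the two terms $\pm\psi'(z)e\langle w,v\rangle$ cancel. The derivative is therefore, almost everywhere, at least
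$$\psi(z)\|v\|^2-3\omega|\chi'(z)|\,|e|\,\|v\|+\tfrac12e^2.$$
This is nonnegative by (13). Hence $I-T$ is monotone.

The mapping $A$ is $1$-inverse strongly monotone, and $G(w,z)=(w,-bz_*/c)$. Thus $\mathrm{VI}(C,A)=B_E\times\{-bz_*/c\}$. By Lemma 3, $T$ has a fixed point. Its last coordinate satisfies $z\ge z_*-\nu/2>4\nu$, so $\psi'(z)=0$ and $z=z_*$. The distance between the solution sets is therefore $(1+b/c)z_*\in(0,\delta]$.

The last coordinate of $S(w,z)$ has modulus at most $a|z|+b\nu/2$. Since $b\le1-a$, we get $\limsup|z_n|\le\nu/2$.

Suppose now that $|z|\le\nu$. Then the predictor has last coordinate $(1-\lambda)z+5\nu\ge4\nu$. So $T$ uses only $D_1$ at $(w,z)$ and only $D_2$ at the predictor, and $\psi$ and $\psi'$ vanish at both points. The last coordinate of $S(w,z)$ is exactly $az$, which gives $z_n\to0$.

Write $Pw=\pi w$ with $\pi\in[1/2,1]$. The first coordinate of the predictor is
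$$qw':=(1-\lambda+\lambda\pi-i\lambda\omega)w,\qquad\text{so that }\|w'\|\le\|w\|.$$
Also $P(qw')=(1-\tau)qw'$ with $\tau\in[0,1/2]$. The first coordinate of $S(w,z)$ is then
$$(a+c)w+(b-h-b\tau q)w'+\tfrac h4\Phi(4w').\tag{14}$$
Since $\operatorname{Re}q=1$, $|q|^2\le2$, and $h\le b/2$, we have $|b-h-b\tau q|\le b-h$. So (14) has norm at most $(1-h)\|w\|+h\sigma/4$, and
$$\limsup\|w_n\|\le\sigma/4<1/4.$$
For $\|w\|\le1/4$ we have $\pi=1$, $w'=w$, and $\tau=0$. Then (14) equals $\Psi_{1/4}w$. ∎

A bounded Euclidean sequence with $x_{n+1}-x_n\to0$ has a nonempty compact connected cluster set. The scheme can produce a copy of every such set.

**Corollary 10.** *Let $d$ be odd, and let $K$ be a nonempty compact connected subset of the ball of radius $1/8$ in $\mathbb R^d$. Fix $L>1$ and $\delta>0$. There are data as in Theorem 9, in $H=\mathbb R^{d+2}$, and a constant mapping $f$ with the following property. For every $x_0\in C$ and every nonincreasing $\{\alpha_n\}$ satisfying (4), we have $x_{n+1}-x_n\to0$, and the cluster set of $\{x_n\}$ is $K\times\{(0,0)\}$.*

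*Proof.* There is a $1$-Lipschitz curve $\Gamma:[0,\infty)\to\mathbb R^d$, with $\|\Gamma\|\le1/2$, whose cluster set at infinity is $4K$. Indeed, by connectedness, $4K$ contains for each $j$ a finite closed chain through a fixed base point that is $1/j$-dense and has steps at most $1/j$. Traverse the resulting polygons successively, spending at least unit time on each.

In $E=\mathbb R^d\times\mathbb R$, let $Z=\{(v,t):\|v\|\le1/2,\ 0\le t\le1/2\}$. Define
$$\Phi_0(v,t)=\big((1-t)v+t\,\Gamma(\log(1/t)),\ t-t^3\big),\qquad\Phi_0(v,0)=(v,0).$$
This is a Lipschitz self-mapping of $Z$. Apply Theorem 9 with $\Phi=\Phi_0P_Z$ and $f\equiv(0,1/16,0)$. For large $n$, the points $X_n=4w_n$ satisfy
$$X_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-h)X_n+h\Phi X_n\big),\qquad u=(0,1/4).$$
The convex set $Z$ contains the range of $\Phi$ and the ball of radius $1/4$ about $u$. Hence
$$\operatorname{dist}(X_{n+1},Z)\le\max\{0,\ \operatorname{dist}(X_n,Z)-\alpha_n/4\}.$$
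Since $\sum\alpha_n=\infty$, there is $n_0$ such that $X_n=(v_n,t_n)\in Z$ and $t_n>0$ for $n\ge n_0$. Writing $\Gamma_n=\Gamma(\log(1/t_n))$, we have
$$\begin{aligned}t_{n+1}&=\alpha_n/4+(1-\alpha_n)(t_n-ht_n^3),\\ v_{n+1}&=(1-\alpha_n)\big(v_n+ht_n(\Gamma_n-v_n)\big).\end{aligned}$$

The update for $t_n$ is increasing on $[0,1/2]$. Fix $\tau\in(0,1/2)$. For large $n$, the update preserves $[0,\tau]$ and lowers every larger value by at least $h\tau^3/2$. Thus $t_n\to0$.

Next let $\kappa=\min\{1/10,t_{n_0}\}$. We claim that $t_n\ge\kappa\alpha_n^{1/3}$ for $n\ge n_0$. This is clear at $n_0$, and if it holds at $n$, then
$$t_{n+1}\ge\kappa\alpha_n^{1/3}+\alpha_n(1/4-\kappa-\kappa^3)\ge\kappa\alpha_{n+1}^{1/3}.$$
It follows that $\alpha_n=O(t_n^3)$, $\sum t_n=\infty$, and $|\log(t_{n+1}/t_n)|=O(t_n^2)$. Therefore
$$\|v_{n+1}-\Gamma_{n+1}\|\le(1-ht_n)\|v_n-\Gamma_n\|+O(t_n^2).$$
By Lemma 2, $v_n-\Gamma_n\to0$. The numbers $\log(1/t_n)$ tend to infinity with increments tending to zero. So $\{v_n\}$ has vanishing increments and cluster set $4K$. Finally, $t_n\to0$ and $z_n\to0$. ∎

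The restrictions on the dimension in Theorems 6 and 8 cannot be removed.

**Proposition 11.** *Assume (5), and let $T:C\to C$ be an $L$-Lipschitz pseudocontraction, $L\ge1$.*

(i) *If $H=\mathbb R$ and $C$ is bounded, then (3) converges.*

(ii) *If $\dim H$ is finite and odd, then $S-I$ is not strongly monotone on any open ball contained in $C$. In particular, $S$ is not a dilation with ratio greater than $1$ on such a ball.*

*Proof.* Let $Y=(1-\lambda)I+\lambda T$. By (5), $\lambda(1+L)<1$.

(i) The difference quotients of $T$ lie in $[-L,1]$, and those of $Y$ lie in $(0,1]$. So those of $S$ lie in $[a-bL-c,\,1]$. Since $b(1+L)<1$ and $2c<1$, the left endpoint exceeds $-1$. Hence $S$ is averaged, and we conclude as in Theorem 8.

(ii) The mapping $Y$ is bi-Lipschitz and maps the interior of $C$ into itself. By Rademacher's theorem, for almost every interior point $x$, both $T$ and $G$ are differentiable at $x$ and $T$ is differentiable at $Yx$. In odd dimension, $T'(x)$ has a real unit eigenvector $v$, with eigenvalue in $[-L,1]$. Then $Y'(x)v=qv$ with $0<q\le1$, and
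$$\langle S'(x)v,v\rangle=a+bq\langle T'(Yx)v,v\rangle+c\langle G'(x)v,v\rangle\le1.$$
This excludes strong monotonicity of $S-I$. ∎

## 4. Numerical Example

**Example 1.** The coefficients in the experiment of [5] tend to $\lambda=0.065$, $b=c=0.01$, and $a=0.98$. For these values, $\beta=1/99$, and (7) becomes
$$\theta\ge\frac1{99},\qquad(99\theta-1)(99\theta-0.065)\ge624.26.$$
The product is about $635.2$ at $\theta=0.26$ and about $586.3$ at $\theta=0.25$.

So (3) converges for all $k$-strict pseudocontractions on bounded sets when $k\le0.74$, with or without a common solution. At $k=0.75$, Theorem 6 and Corollary 7 already apply. A $0.75$-strict pseudocontraction is $7$-Lipschitz, and these coefficients satisfy (5) with $L=7$.

**Remark 2.** Dropping the last term of (9) shows that (7) forces $\lambda\le(1-k)^2$. With $L=(1+k)/(1-k)$, the bound (5) is asymptotic to $(1-k)/2$ as $k\to1$. Convergence without a common solution thus requires a predictor step of smaller order.

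**Remark 3.** The failure disappears if $G$ also enters the predictor, as the cocoercive term does in the method of Briceño-Arias and Davis [20]. The mapping $\bar T=(bT+cG)/(b+c)$ is an $L$-Lipschitz pseudocontraction, so it has a fixed point when $C$ is bounded. Under (5), Corollary 11 of [5], applied to $\bar T$ and $A=0$, gives strong convergence for a constant anchor.

No common solutions are lost in this way. If $p\in F(T)\cap F(G)$ and $\bar Tx=x$, then
$$0=b\langle x-Tx,x-p\rangle+c\langle x-Gx,x-p\rangle\ge\frac c2\|x-Gx\|^2.$$
Hence $F(\bar T)=F(T)\cap F(G)$ whenever the latter set is nonempty.

**Remark 4.** By repeating the same mappings, the negative results apply to the cyclic scheme of [5] with any numbers of pseudocontractions and variational inequalities. The sufficiency of (7) has been proved here for one pseudocontraction and constant coefficients only.

## References

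[1] W. Takahashi and M. Toyoda, "Weak convergence theorems for nonexpansive mappings and monotone mappings," *J. Optim. Theory Appl.*, vol. 118, pp. 417–428, 2003.

[2] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Anal.*, vol. 61, pp. 341–350, 2005.

[3] H. Zegeye and N. Shahzad, "Solutions of variational inequality problems in the set of fixed points of pseudocontractive mappings," *Carpathian J. Math.*, vol. 30, pp. 257–265, 2014.

[4] S. Ishikawa, "Fixed points by a new iteration method," *Proc. Amer. Math. Soc.*, vol. 44, pp. 147–150, 1974.

[5] M. A. Alghamdi, N. Shahzad, and H. Zegeye, "On solutions of variational inequality problems via iterative methods," *Abstr. Appl. Anal.*, vol. 2014, Article ID 424875, 2014.

[6] L. G. Gubin, B. T. Polyak, and E. V. Raik, "The method of projections for finding the common point of convex sets," *USSR Comput. Math. Math. Phys.*, vol. 7, no. 6, pp. 1–24, 1967.

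[7] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, vol. 262, pp. 400–408, 2012.

[8] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *J. Global Optim.*, vol. 82, pp. 351–373, 2022.

[9] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," *Fixed Point Theory Algorithms Sci. Eng.*, article 25, 2021.

[10] E. Gorbunov, N. Loizou, and G. Gidel, "Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity," *Proc. AISTATS*, PMLR vol. 151, 2022.

[11] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, pp. 569–619, 2022.

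[12] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059, 2024.

[13] H. H. Bauschke and D. Noll, "On cluster points of alternating projections," *Serdica Math. J.*, vol. 39, pp. 355–364, 2013.

[14] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, pp. 5–7, 1976.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[16] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proc. Amer. Math. Soc.*, vol. 135, pp. 99–106, 2007.

[17] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *J. Math. Anal. Appl.*, vol. 325, pp. 342–352, 2007.

[18] H. K. Xu, "Another control condition in an iterative method for nonexpansive mappings," *Bull. Austral. Math. Soc.*, vol. 65, pp. 109–113, 2002.

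[19] F. E. Browder, "Nonlinear monotone operators and convex sets in Banach spaces," *Bull. Amer. Math. Soc.*, vol. 71, pp. 780–785, 1965.

[20] L. M. Briceño-Arias and D. Davis, "Forward-backward-half forward algorithm for solving monotone inclusions," *SIAM J. Optim.*, vol. 28, pp. 2839–2871, 2018.
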